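# Delta-modular ILP Problems of Bounded Codimension in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integer linear program (ILP) of codimension $k$, in standard or canonical form, whose rank-order subdeterminants are at most $\Delta$ in absolute value. The known algorithms with running time $f(k)\cdot\Delta^{O(1)}\cdot\mathrm{poly}(\varphi)$, where $\varphi$ is the input size, fill a table that can be exponentially larger than the input. We ask whether this table is necessary. We give deterministic algorithms that use only $\mathrm{poly}(\varphi)$ space and have the following running times:

- Feasibility: $(k+\log\Delta)^{O(k)}\cdot\Delta^2\cdot\mathrm{poly}(\varphi)$.
- Optimization in standard form: the same bound times $1+\|c\|_\infty$, or times $1/\varepsilon$ if an additive error $\varepsilon\|c\|_\infty$ is allowed.

The main ingredient is a branching algorithm for solutions whose nonzero coordinates are all at least $\mathrm{poly}(k+\log\Delta)$. It takes time $\Delta\cdot\mathrm{poly}(\varphi)$ for every codimension and every objective.

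**Keywords:** bounded subdeterminants, bounded codimension, polynomial space, Gomory's group, discrete Fourier transform.

## 1 Introduction

We work with the following two problems. In both, $k$ is called the *codimension*.

**Definition 1.** For $A\in\mathbb Z^{k\times n}$ of rank $k$, $b\in\mathbb Z^k$ and $c\in\mathbb Z^n$, the *standard form* is
$$\max\{c^\top x:\ Ax=b,\ x\in\mathbb Z^n_{\ge0}\}.\tag{ILP-SF}$$

**Definition 2.** For $A\in\mathbb Z^{(n+k)\times n}$ of rank $n$, $b\in\mathbb Z^{n+k}$ and $c\in\mathbb Z^n$, the *canonical form* is
$$\max\{c^\top x:\ Ax\le b,\ x\in\mathbb Z^n\}.\tag{ILP-CF}$$

Let $\Delta=\Delta(A)$ be the largest absolute value of a rank-order subdeterminant of $A$, and let $\Delta_1$ be the largest absolute value of an entry. We write $\varphi$ for the input size and put
$$\lambda=k+\log_2\Delta+2 .$$

Cherniavskii, Gribanov, Malyshev & Pardalos [1] build on the dynamic program of Jansen & Rohwedder [2]. Up to an additive term $2^{O(k)}\mathrm{poly}(\varphi)$, they solve both problems with $O(\log k)^{2k}\Delta^2/2^{\Omega(\sqrt{\log\Delta})}$ operations, and decide feasibility with $O(\log k)^k\Delta\log^3\Delta$ operations. For ILP-SF, Gribanov et al. [3] reduce the dependence on $k$ to $2^{O(k)}$. The exponent of $\Delta$ in these bounds does not depend on $k$. The price is memory: each level of the dynamic program in [1] is stored as a function on a *tiling group* with at least $\Delta$ elements.

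In the feasibility algorithm of [1], one level is obtained from the previous one by a discrete Fourier transform (DFT) over this group. Lokshtanov & Nederlof [4] and Kane [5] showed that convolutions can be evaluated one character at a time, with no table. This suggests the following question.

> Can ILP of codimension $k$ be solved in time $f(k)\cdot\Delta^{O(1)}\cdot\mathrm{poly}(\varphi)$ and in polynomial space?

The method of [4, 5] does not answer it directly, because the dynamic program truncates its table after every convolution. Without truncation, the group must hold all partial sums of a solution. Even after a proximity reduction, this gives only the bound $(k\Delta)^{O(k)}$.

The closest earlier result is due to Rohwedder & Węgrzycki [6]. They solve ILP-SF with an arbitrary objective in polynomial space and time
$$(k\Delta_1)^{O(k(\log k+\log\log\Delta_1))}\cdot\mathrm{poly}(\varphi).$$
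The exponent exceeds that of dynamic programming by a logarithmic factor. We know of no polynomial-space algorithm that avoids this loss, even for feasibility. We prove

**Theorem 1.** *There are deterministic algorithms that use $\mathrm{poly}(\varphi)$ space and do the following.*

1. *Find a feasible point of ILP-SF or ILP-CF, or report that none exists, in time*
$$\lambda^{O(k)}\cdot\Delta^2\cdot\mathrm{poly}(\varphi).$$
2. *Solve ILP-SF exactly in time $\lambda^{O(k)}\Delta^2(1+\|c\|_\infty)\,\mathrm{poly}(\varphi)$.*
3. *Given $\varepsilon\in(0,1]$, solve ILP-SF with additive error at most $\varepsilon\|c\|_\infty$ in time $\lambda^{O(k)}\Delta^2\varepsilon^{-1}\mathrm{poly}(\varphi)$.*

*Items 2 and 3 also hold for ILP-CF, with $\|c\|_\infty$ replaced by $\|\hat c\|_\infty$ for any given rational $\hat c$ such that $A^\top\hat c=c$.*

For every $\delta\in(0,1]$ we have $\lambda^{O(k)}\le(2k/\delta)^{O(k)}\Delta^{\delta}$. So the answer is positive, with exponent $2+o(1)$, for feasibility and for objectives written in unary.

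### 1.1 Summary of the Results

- Theorem 1 is compared with earlier work in Table 1. For feasibility and for unary objectives, it removes the logarithmic factor from the exponent in [6] (Corollary 1).
- Minimization with nonnegative costs has a polynomial-space approximation scheme (Corollary 2).
- Solutions with no small nonzero coordinates are handled in time $\Delta\cdot\mathrm{poly}(\varphi)$, with no exponential dependence on $k$ (Theorem 3).
- We do **not** obtain an exact algorithm of this speed for arbitrary objectives written in binary. We reduce that problem to its special case $k=0$ (Corollary 3).

**Table 1.** Running times, without terms that depend on $\varphi$.

| Reference | Time | Space | Objective |
|---|---|---|---|
| [1] | $O(\log k)^k\Delta\log^3\Delta$ | exponential | feasibility |
| [1] | $O(\log k)^{2k}\Delta^2/2^{\Omega(\sqrt{\log\Delta})}$ | exponential | arbitrary |
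| [3], ILP-SF | $2^{O(k)}\Delta^2\log\Delta$ | exponential | arbitrary |
| method of [4, 5] | $(k\Delta)^{O(k)}$ | polynomial | feasibility |
| [6], ILP-SF | $(k\Delta_1)^{O(k(\log k+\log\log\Delta_1))}$ | polynomial | arbitrary |
| **this work** | $\lambda^{O(k)}\Delta^2$ | polynomial | feasibility |
| **this work**, ILP-SF | $\lambda^{O(k)}\Delta^2(1+\Vert c\Vert_\infty)$ | polynomial | integer |

### 1.2 Conditional Lower Bounds

Knop, Pilipczuk & Wrochna [7] proved that, under ETH, feasibility of ILP-SF with a $0/1$ matrix cannot be decided in time $2^{o(k\log k)}(n+\|b\|_\infty)^{o(k)}$. For such matrices Theorem 1 gives $2^{O(k\log k)}\mathrm{poly}(\varphi)$. This is optimal up to the constant in the exponent, even among algorithms with unlimited memory.

Under SETH, the exponent of $\Delta$ cannot be smaller than $1$ [1, 2]. We do not know whether the exponent $1$, or the factor $2^{O(k)}$, can be reached in polynomial space.

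### 1.3 Proof Sketch of Theorem 1

An optimal solution can be chosen with support of size $\mathrm{poly}(\lambda)$. We cut it at a threshold $\tau=\mathrm{poly}(\lambda)$. The *thin part* consists of the coordinates below $\tau$, and the *thick part* consists of the others.

The thin part has $\ell_1$-norm $\mathrm{poly}(\lambda)$. All its partial sums therefore fit into one tiling group of order $\lambda^{O(k)}\Delta$, and no truncation is needed. We enumerate the value of the thin part in this group and test each value by a DFT, one character at a time.

For the thick part we may delete every variable that stays below $\tau$ on the LP relaxation. Once no such variable remains, we choose a suitable base and inspect its Gomory group. There are two cases:

- Every group element is a short sum of generators. Then a fractional point can be rounded to a solution.
- Some nonzero character is close to zero on all generators. It gives a direction in which the relaxation has width $\mathrm{poly}(\lambda)$, and we branch on that direction.

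Branching raises the codimension by one, but it divides $\Delta$ by $\tau/\mathrm{poly}(\lambda)$. For large enough $\tau$, the values of $\Delta$ in all branches together sum to at most half of the original value. Hence the whole search costs about as much as its root.

Several ingredients are known. The tiling group comes from [1], the table-free DFT from [4, 5], the group of a base from Gomory [8], and branching on flat directions from Lenstra [9]. The support bound is the pigeonhole argument of Eisenbrand & Shmonin [10]; sparse solutions are also the starting point of [6]. Lemma 4 uses the familiar counting argument for dissociated sets of characters (see [11]). The new steps are the thin/thick splitting and the branching algorithm for the thick part.

### 1.4 Computational Model and Conventions

Time and space are measured in bits. Numerical parameters such as $\varepsilon$ count towards $\varphi$. The algorithms are not given $\Delta$.

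We use three standard facts [12]. Linear programs can be solved in polynomial time. Hermite and Smith normal forms can be computed in polynomial time. The vertices of the integer hull of a rational polyhedron have polynomial size.

A finite Abelian group is represented as a direct sum of cyclic groups. Its characters are the homomorphisms to $\mathbb R/\mathbb Z$, and they can be listed in polynomial space. We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|$ for the distance from $\theta$ to $\mathbb Z$.

## 2 Applications

### 2.1 Matrices with Bounded Entries

Hadamard's inequality gives $\Delta\le(\sqrt k\,\Delta_1)^k$. Theorem 1 therefore implies

**Corollary 1.** *Feasibility of ILP-SF can be decided in polynomial space and time*
$$(2k\log_2(2\Delta_1))^{O(k)}\cdot\Delta_1^{2k}\cdot\mathrm{poly}(\varphi).$$
*Exact optimization costs an extra factor $1+\|c\|_\infty$.*

### 2.2 Nonnegative Costs

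**Corollary 2.** *For $c\ge0$, the problem $\min\{c^\top x: Ax=b,\ x\in\mathbb Z^n_{\ge0}\}$ can be approximated within a factor $1+\varepsilon$ in polynomial space and time $\lambda^{O(k)}\Delta^2\varepsilon^{-1}\mathrm{poly}(\varphi)$.*

*Proof.* Assume $b\ne0$, since otherwise $x=0$ is optimal. Try all $n$ candidates for the largest cost $c_j$ in the support of an optimal solution, and set all more expensive variables to zero. By Lemma 2 below, this increases neither $k$ nor $\Delta$. Now apply Theorem 2, the general form of Theorem 1. For the correct candidate, the error is at most $\varepsilon c_j$, and $c_j$ is at most the optimum. ∎

### 2.3 The Case $k=0$ and Arbitrary Objectives

Gomory's *group minimization problem* asks for a cheapest representation $g_0=\sum_j x_jg_j$ with $x\in\mathbb Z^n_{\ge0}$, in a finite Abelian group and with nonnegative costs. It corresponds to ILP-CF with $k=0$.

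**Corollary 3.** *ILP-SF and ILP-CF with arbitrary objectives can be solved exactly in polynomial space and time $\lambda^{O(k)}\Delta^2\mathrm{poly}(\varphi)$, using $\lambda^{O(k)}\Delta$ calls to an oracle for group minimization in groups of order $\lambda^{O(k+1)}\Delta$.*

So a pseudo-polynomial, polynomial-space algorithm for Gomory's problem would answer our question for all objectives. The proof is in Section 6.3.

## 3 A Common Form of ILP-SF and ILP-CF

### 3.1 The Lattice Problem and the Proof of Theorem 1

**Definition 3.** Let $\mathcal L\subseteq\mathbb Z^n$ be a lattice of rank $n-k$ with basis matrix $W$, and let $v,c\in\mathbb Z^n$. The *lattice form of codimension $k$* is
$$\max\{c^\top x:\ x\in v+\mathcal L,\ x\ge0\}.\tag{ILP-L}$$
We put $\Delta(\mathcal L)=\Delta(W)$, and $\Delta(\{0\})=1$. The objective is *bounded* if $c^\top y\le0$ for all nonnegative $y\in\operatorname{span}\mathcal L$.

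From now on $\Delta=\Delta(\mathcal L)$, and $\lambda$ is defined with this value.

**Theorem 2.** *Suppose that the objective of ILP-L is bounded, and let $\varepsilon\in(0,1]$. In polynomial space and time $\lambda^{O(k)}\Delta^2\varepsilon^{-1}\mathrm{poly}(\varphi)$, one can either detect infeasibility or find a feasible point whose value is within $\varepsilon\|c\|_\infty$ of the optimum.*

*Proof of Theorem 1.* For ILP-SF, take $\mathcal L=\{y\in\mathbb Z^n:Ay=0\}$. Let $v$ be any integer solution of $Ax=b$; if there is none, the problem is infeasible. The maximal minors of $W$ equal, up to sign, the complementary minors of $A$ divided by their greatest common divisor. Hence $\Delta(\mathcal L)\le\Delta(A)$.

For ILP-CF, pass to the slack vector $s=b-Ax$, which ranges over $b+A\mathbb Z^n$. The codimension and $\Delta$ do not change, and $c^\top x=\hat c^\top b-\hat c^\top s$. Scale $\hat c$ to an integer vector.

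Item 1 is Theorem 2 with $c=0$. If the objective is not bounded, then the problem is infeasible or unbounded, and item 1 decides which. Otherwise item 3 is Theorem 2. For item 2 choose $\varepsilon=1/(1+\|c\|_\infty)$, or $\varepsilon=1/(1+\|\hat c\|_\infty)$ for ILP-CF. The error in the original integer objective is then less than $1$, so it is zero. ∎

The generalized problem of [1], which has an additional constraint in a finite group $\mathcal G$, is covered as well. Its lattice has index at most $|\mathcal G|$ in the integer kernel of $A$, so $\Delta(\mathcal L)\le|\mathcal G|\,\Delta(A)$.

### 3.2 Bases and Slices

Fix a matrix $A\in\mathbb Z^{k\times n}$ of rank $k$ with $AW=0$. A $k$-set $B\subseteq\{1,\dots,n\}$ is a *base* if the column submatrix $A_B$ is nonsingular. Its complement is denoted by $N$. The ratio $|\det W_N|/|\det A_B|$, where $W_N$ is a row submatrix, is the same for all bases. *Gomory's group* of $B$ is
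$$\mathcal G_B=\mathbb Z^n/(\mathcal L+\mathbb Z^B),\qquad|\mathcal G_B|=|\det W_N|\le\Delta .$$

**Lemma 1.** *Given positive rationals $u_1,\dots,u_n$, one can find in polynomial time a base $B$ such that*
$$|(A_B^{-1}A)_{ij}|\cdot u_j\le2u_i\qquad\text{for all }i\in B\text{ and all }j.$$

*Proof.* Start with any base. While some pair $(i,j)$ violates the inequality, replace $i$ by $j$. By Cramer's rule, each exchange more than doubles $|\det A_B|\prod_{i\in B}u_i$. The logarithm of this quantity ranges over an interval of polynomial length. ∎

**Lemma 2.**

1. *Let $f\in\mathbb Q^n$ be such that $f^\top\mathcal L$ is a nonzero subgroup of $\mathbb Z$. Then $\mathcal L'=\{y\in\mathcal L:f^\top y=0\}$ has codimension $k+1$, and $\Delta(\mathcal L')\le(k+1)\|f\|_\infty\Delta$.*
2. *Imposing $x_j=0$ and deleting the coordinate $j$ increases neither the codimension nor $\Delta$.*

*Proof.* Let $d=n-k$. Choose the basis as $W=(W'\ w)$, where $W'$ is a basis of $\mathcal L'$. Then $q=f^\top w$ is a nonzero integer.

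Let $I$ be a set of $d-1$ row indices. Append the row $f^\top W=(0,\dots,0,q)$ to $W_I$. The resulting determinant is $q\det W'_I$. By linearity in the appended row,
$$|q\det W'_I|\le\sum_{j\notin I}|f_j|\,|\det W_{I\cup\{j\}}|.$$
The sum has $k+1$ terms, which proves item 1.

For item 2, suppose first that the coordinate $j$ is not identically zero on $\mathcal L$. The same inequality with $f=e_j$ gives $\Delta(\mathcal L')\le\Delta$, and deleting the coordinate returns the codimension to $k$. Otherwise we only delete a zero row of $W$. ∎

## 4 The DFT Without a Table

The first lemma is the method of [4, 5] in the form we need.

**Lemma 3.** *Let $\mathcal G$ be a finite Abelian group and let $g\in\mathcal G$. Let $S_1,\dots,S_r$ be multisets in $\mathcal G$. Each is given either as a list or as a progression $\{\xi a:\alpha\le\xi\le\beta\}$ with $\alpha,\beta$ in binary. In polynomial space and time $|\mathcal G|\cdot\mathrm{poly}(\varphi)$, one can find $s_t\in S_t$ with $s_1+\dots+s_r=g$, or report that there are none.*

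*Proof.* The number of such tuples is
$$\frac1{|\mathcal G|}\sum_{\chi}e(-\chi(g))\prod_{t=1}^r\ \sum_{s\in S_t}e(\chi(s)).\tag{1}$$
For a progression, the inner sum is geometric. Its ratio $\omega$ either equals $1$, which can be tested exactly, or satisfies $|\omega-1|\ge4/|\mathcal G|$.

Put $Z=\prod_t|S_t|$. Every partial product in (1) has modulus at most $Z$. Hence $O(\log(rZ|\mathcal G|))$ bits of precision suffice to compute each outer summand with error at most $1/4$. We add the summands one at a time, divide by $|\mathcal G|$, and round. This gives the exact count.

To find a tuple, repeatedly split some $S_t$ into two halves and keep a half with a positive count. This takes polynomially many evaluations of (1). ∎

The next lemma shows that only a character can prevent short representations. Its bounds do not depend on the number of generators.

**Lemma 4.** *Let $m\ge1$ be an integer, let $|\mathcal G|\le2^m$, and put $\kappa=8m^4$. Let $g\in\mathcal G$, and for each $j\in N$ let $a_j\in\mathcal G$ and a rational $u_j>0$ be given. In $\mathrm{poly}(\varphi,m)$ space and $|\mathcal G|\cdot\mathrm{poly}(\varphi,m)$ time, one can find one of the following:*

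*(i) a character $\chi\ne0$ with $\|\chi(a_j)\|\le\kappa/u_j$ for all $j$;*

*(ii) a vector $w\in\mathbb Z^N_{\ge0}$ with $\sum_jw_ja_j=g$ and $\sum_jw_j/u_j\le1/(8m)$.*

*Proof.* Put $d_j(\chi)=u_j\|\chi(a_j)\|$. Each $d_j$ is even and subadditive. Scan all characters, and stop if one satisfies (i). From now on, every $\chi\neq0$ has an index $j$ with $d_j(\chi)>\kappa$.

*Choosing few generators.* Start with $J=\emptyset$. In step $t$, look for a character $\chi_t\ne0$ with $d_j(\chi_t)\le\kappa/m$ for all $j\in J$. If there is one, add to $J$ an index $j_t$ with $d_{j_t}(\chi_t)>\kappa$. Otherwise stop.

At most $m$ steps succeed. Indeed, after $m+1$ steps two subset sums of $\chi_1,\dots,\chi_{m+1}$ would coincide, because $|\mathcal G|\le2^m$. This gives a nontrivial relation $\sum_t\eta_t\chi_t=0$ with $\eta_t\in\{0,\pm1\}$. If $s$ is the first index with $\eta_s\neq0$, then
$$\kappa<d_{j_s}(\chi_s)\le\sum_{t>s}d_{j_s}(\chi_t)\le m\cdot\frac\kappa m,$$
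a contradiction. Thus $|J|\le m$, and every $\chi\ne0$ has an index $j\in J$ with $d_j(\chi)>\kappa/m$.

*Representing $g$.* For $j\in J$ put $\ell_j=\lceil mu_j/\kappa\rceil$, and take $m$ copies of the progression $\{\xi a_j:0\le\xi<\ell_j\}$. For every $\chi\ne0$, some $j\in J$ satisfies $\|\chi(a_j)\|>1/\ell_j$. For this $j$,
$$\Bigl|\frac1{\ell_j}\sum_{\xi=0}^{\ell_j-1}e(\xi\chi(a_j))\Bigr|\le\frac1{2\ell_j\|\chi(a_j)\|}<\frac12 .$$
So in (1) each nonzero character contributes at most $2^{-m}$ times as much as the zero character, in absolute value. There are fewer than $2^m$ nonzero characters, so the count is positive.

Lemma 3 now finds a representation $g=\sum_{j\in J}w_ja_j$ with $0\le w_j\le m(\ell_j-1)<m^2u_j/\kappa$. Therefore $\sum_jw_j/u_j\le m^3/\kappa=1/(8m)$. ∎

## 5 Thick Solutions

Throughout this section the objective of ILP-L is bounded. We are given integers $U\ge1$ and $m$, where
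$$m\ge k+\log_2\Delta+9.\tag{2}$$
We put $\tau=m^{13}$. The symbol $\mathrm{poly}$ denotes a polynomial in $\varphi$, $m$ and $\log U$.

**Definition 4.** A feasible point $z$ of ILP-L is *thick* if $\|z\|_1\le U$ and every nonzero coordinate of $z$ is at least $\tau$.

**Theorem 3.** *There is an algorithm with running time $\Delta\cdot\mathrm{poly}$ and space $\mathrm{poly}$ that returns either a feasible point $x$ or nothing. If a thick point exists, it returns a point $x$ with $c^\top x\ge c^\top z$ for every thick $z$.*

The returned point need not be thick.

### 5.1 Rounding or a Flat Direction

For an integer $\gamma$, consider the polyhedra
$$P_0=\{x\ge0:Ax=Av\},\qquad P=\{x\in P_0:\ c^\top x\ge\gamma,\ \textstyle\sum_jx_j\le U\}.$$
If $P\ne\emptyset$, put $u_j=\max_{x\in P}x_j$.

**Lemma 5.** *Suppose that $P\neq\emptyset$ and $u_j\ge\tau$ for all $j$. In time $\Delta\cdot\mathrm{poly}$ and space $\mathrm{poly}$, one can find one of the following:*

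*(a) a feasible point $x$ of ILP-L with $c^\top x\ge\gamma$;*

*(b) a vector $f\in\mathbb Q^n$, with a common denominator at most $\Delta$, such that $f^\top\mathcal L$ is a nonzero subgroup of $\mathbb Z$ and*
$$\|f\|_\infty\le8m^4/\tau,\qquad|f^\top x|\le8m^5\ \text{ for all }x\in P.$$

*Proof.* Write $\|y\|_u=\sum_j|y_j|/u_j$, and use the same notation for subvectors. A vertex of the polytope $P$ has at most $k+2$ nonzero coordinates. By convexity,
$$\|x\|_u\le k+2\le m\qquad\text{for all }x\in P.\tag{3}$$
Let $B$ be the base that Lemma 1 gives for the weights $u$. If $Ay=0$, then $y_B=-A_B^{-1}A_Ny_N$. Hence
$$|y_i|\le2u_i\|y_N\|_u\ \ (i\in B),\qquad\|y\|_u\le(2k+1)\|y_N\|_u.\tag{4}$$

*A central point.* Let $x^*$ be a vertex of $P_0$ that maximizes $c^\top x$, and put $\delta=c^\top x^*-\gamma\ge0$. LP duality gives reduced costs $\bar c\ge0$ such that
$$c^\top x^*-c^\top x=\bar c^\top x\qquad\text{whenever }Ax=Av.$$
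For each $j$, let $x^{(j)}$ be a vertex of $P$ with $x^{(j)}_j=u_j$. Then $\bar c^\top x^{(j)}\le\delta$, and in particular
$$\bar c_ju_j\le\delta\qquad\text{for all }j.\tag{5}$$
Define
$$\bar x=\Bigl(1-\frac k{2m}\Bigr)x^*+\frac1{2m}\sum_{i\in B}x^{(i)}\in P_0 .$$
This point has at most $k+k(k+2)\le m^2$ nonzero coordinates. It satisfies $\bar x_i\ge u_i/(2m)$ for $i\in B$, and $\bar c^\top\bar x\le\delta/2$.

Apply Lemma 4 to the group $\mathcal G_B$. The generators $a_j$ are the classes of the unit vectors $e_j$, $j\in N$, with weights $u_j$. The target is the class of $v-\lceil\bar x_N\rceil$, where $\lceil\bar x_N\rceil$ is extended by zeros on $B$.

*Outcome (ii) gives (a).* By the definition of $\mathcal G_B$, there is a point $x\in v+\mathcal L$ with $x_N=\lceil\bar x_N\rceil+w\ge0$. We compute it by linear algebra. The difference $y=x-\bar x$ satisfies $Ay=0$ and
$$\|y_N\|_u\le\frac{m^2}\tau+\frac1{8m}\le\frac1{4m}.$$
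By (4), $|y_i|\le u_i/(2m)\le\bar x_i$ for $i\in B$, so $x\ge0$. Also by (4), $\|y\|_u\le1/2$. Then (5) gives
$$\bar c^\top x\le\bar c^\top\bar x+\delta\|y\|_u\le\delta,$$
which means $c^\top x\ge\gamma$.

*Outcome (i) gives (b).* For $j\in N$, let $f_j\in(-\frac12,\frac12]$ represent $\chi(a_j)$, and put $f_B=0$. The order $|\mathcal G_B|\le\Delta$ is a common denominator.

Vectors of $\mathcal L$ have class zero in $\mathcal G_B$, so $f^\top\mathcal L\subseteq\mathbb Z$. The elements $a_j$ generate $\mathcal G_B$ and $\chi\ne0$, so $f_N\ne0$. Since $W_N$ is nonsingular, $f^\top W=f_N^\top W_N\ne0$.

Finally, $|f_j|\le8m^4/u_j$ for all $j$. The two inequalities in (b) follow from $u_j\ge\tau$ and from (3). ∎

### 5.2 The Branching Algorithm

*Proof of Theorem 3.* Fix an integer $\gamma$, and consider the following procedure. The numbers $m,\tau,U,\gamma$ are the same in all recursive calls.

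**Search**$(v+\mathcal L)$

1. If the coset or the polytope $P$ is empty, fail.
2. If $u_j<\tau$ for some $j$, impose $x_j=0$, delete this coordinate, and return to Step 1.
3. Apply Lemma 5. In case (a), return $x$, with zeros in the deleted coordinates.
4. In case (b), go through all $t\in f^\top v+\mathbb Z$ with $|t|\le8m^5$. For each, call Search on $\{x\in v+\mathcal L:f^\top x=t\}$, unless this set is empty. Return the first point found, and fail if there is none.

*Running time.* Step 2 increases neither $k$ nor $\Delta$, by Lemma 2. Step 4 makes at most $16m^5+1\le17m^5$ calls. Each of them has codimension $k+1$, and by Lemma 2 its lattice $\mathcal L'$ satisfies
$$\Delta(\mathcal L')\le(k+1)\cdot\frac{8m^4}{m^{13}}\cdot\Delta\le\frac{8\Delta}{m^8}.$$
As $m\ge9$, these values sum to at most $136\Delta/m^3\le\Delta/2$.

Three things follow. Condition (2) holds in every call. The recursion has depth at most $\log_2\Delta$. The values of $\Delta$ over all calls sum to at most twice the value at the root. The objective also stays bounded, since we only pass to sublattices. A call with parameter $\Delta'$ costs $\Delta'\cdot\mathrm{poly}$, excluding its subcalls, so the total time is $\Delta\cdot\mathrm{poly}$.

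*Space and size of numbers.* A call is described by the original instance, a set of deleted coordinates, and at most $m$ equations $f^\top x=t$. All numbers in these equations have $O(m)$ bits. We compute $v$, $W$ and $A$ afresh from this description, so their size is bounded by one polynomial at all depths. Depth-first search then uses polynomial space.

*Correctness.* Every returned point is feasible and has value at least $\gamma$. Suppose that $z$ is thick and $c^\top z\ge\gamma$. Then $z\in P$. If $u_j<\tau$, then $z_j=0$, so $z$ survives Step 2. In Step 4, $z$ lies in one of the slices. By induction on the recursion, Search does not fail.

It remains to choose $\gamma$. Run Search with $\gamma=-U\|c\|_\infty$. If it fails, there is no thick point, and we return nothing. Otherwise use binary search on $[-U\|c\|_\infty,\ U\|c\|_\infty+1]$. Maintain a lower end at which Search has succeeded, and an upper end that exceeds the value of every thick point. A failure of Search certifies the latter property. When the two ends differ by one, the point found at the lower end is as required. ∎

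## 6 Proof of Theorem 2

### 6.1 The Tiling Group

Let $B$ be the base that Lemma 1 gives for unit weights. Then all entries of $A_B^{-1}A$ have absolute value at most $2$. For an integer $T\ge1$, put
$$\mathcal H_T=\mathbb Z^n/\bigl(\mathcal L+(4T+1)\mathbb Z^B\bigr),\qquad|\mathcal H_T|=(4T+1)^k|\mathcal G_B|\le(4T+1)^k\Delta .$$
This is the tiling group of [1], written in lattice form.

**Lemma 6.** *Let $y,y'\in\mathbb Z^n$ have $\ell_1$-norm at most $T$. If they have the same class in $\mathcal H_T$, then $y-y'\in\mathcal L$.*

*Proof.* Write $y-y'=\ell+(4T+1)q$ with $\ell\in\mathcal L$ and $q\in\mathbb Z^B$. Multiplying by $A_B^{-1}A$ gives $(4T+1)q=A_B^{-1}A(y-y')$. The entries on the right are at most $4T$ in absolute value, so $q=0$. ∎

### 6.2 Choice of the Parameters

By Hadamard's inequality, every base $B'$ satisfies $|\det A_{B'}|\le(2\sqrt k)^k|\det A_B|$. Hence
$$|\mathcal G_B|\le\Delta\le(2\sqrt k)^k|\mathcal G_B|,$$
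where the factor is read as $1$ for $k=0$. Using the upper estimate, we compute an integer $m$ that satisfies (2), with $m=\lambda^{O(1)}$ and $m\le\mathrm{poly}(\varphi)$. We put
$$\tau=m^{13},\qquad T=m^{15},\qquad\mathcal H=\mathcal H_T .$$
Then $|\mathcal H|\le\lambda^{O(k)}\Delta$. We also compute $U=2^{\mathrm{poly}(\varphi)}$ that bounds the $\ell_1$-norm of every vertex of the integer hull of ILP-L.

**Lemma 7.** *Every vertex $z$ of the integer hull has fewer than $m^2$ nonzero coordinates.*

*Proof.* Otherwise choose $s=m^2$ coordinates in the support of $z$. Since $m\ge9$, we have $4m^2+1\le2^m$. Together with (2), this gives
$$|\mathcal H_s|\le2^{mk}\Delta<2^{m(k+1)}\le2^{s}.$$
So two distinct $0/1$ vectors supported on the chosen coordinates have the same class in $\mathcal H_s$. By Lemma 6, their difference $y\ne0$ lies in $\mathcal L$. Both $z+y$ and $z-y$ are feasible, so $z$ is not a vertex. ∎

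### 6.3 Assembling the Algorithm

*Proof of Theorem 2.* If $c=0$, put $\rho=1$. Otherwise put $\rho=\varepsilon\|c\|_\infty/T$. Define the rounded costs $\tilde c_j=\lfloor c_j/\rho\rfloor$, so that $\|\tilde c\|_\infty\le T/\varepsilon+1$. For each $h\in\mathcal H$ in turn, do the following.

1. Among the vectors $y\in\mathbb Z^n_{\ge0}$ with $\|y\|_1\le T$ and class $h$, find one that maximizes $\tilde c^\top y$. If there is no such vector, skip $h$.
2. Apply Theorem 3 to the coset $v-y+\mathcal L$, with the original objective $c$. If it returns a point $x$, then $x+y$ is feasible for ILP-L.

Keep only the best feasible point found so far. If none is found, report infeasibility.

*Implementation of Step 1.* Put $C=T\|\tilde c\|_\infty$, and let $h_j\in\mathcal H$ be the class of $e_j$. Work in the group $\mathcal H\times\mathbb Z_{4C+1}$. Apply Lemma 3 to $T$ copies of the list
$$(0,0),\ (h_1,\tilde c_1),\ \dots,\ (h_n,\tilde c_n)$$
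and to the progression $\{(0,-\xi):0\le\xi\le2C\}$. The target is $(h,t)$, for an integer $t\in[-C,C]$.

The number $\tilde c^\top y-\xi-t$ always lies in $[-4C,2C]$. It therefore vanishes modulo $4C+1$ only if it is zero. So the target is reachable exactly when some admissible $y$ of class $h$ has $\tilde c^\top y\ge t$. Binary search on $t$ completes Step 1.

*Complexity.* Since $T$ is polynomial in $\varphi$, Step 1 takes time $|\mathcal H|\,\varepsilon^{-1}\mathrm{poly}(\varphi)$. Step 2 takes time $\Delta\cdot\mathrm{poly}(\varphi)$. Over all $h$, this gives
$$\bigl(|\mathcal H|^2\varepsilon^{-1}+|\mathcal H|\Delta\bigr)\,\mathrm{poly}(\varphi)\le\lambda^{O(k)}\Delta^2\varepsilon^{-1}\mathrm{poly}(\varphi).$$
Both steps use polynomial space, which is reused for the next $h$.

*Correctness.* Suppose that the problem is feasible. The integer hull is pointed and the objective is bounded, so some vertex $z$ is optimal. Write $z=z'+z''$, where $z'$ keeps the coordinates smaller than $\tau$ and $z''$ keeps the others. By Lemma 7, $\|z'\|_1\le m^2\tau=T$.

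Consider the iteration in which $h$ is the class of $z'$. Step 1 finds a vector $y$ with $\tilde c^\top y\ge\tilde c^\top z'$. Hence
$$c^\top y\ge\rho\,\tilde c^\top y\ge\rho\,\tilde c^\top z'\ge c^\top z'-\varepsilon\|c\|_\infty .$$
By Lemma 6, $y-z'\in\mathcal L$. Thus $z''$ belongs to $v-y+\mathcal L$, and it is a thick point of this coset. Step 2 therefore returns $x$ with $c^\top x\ge c^\top z''$. We conclude that
$$c^\top(x+y)\ge c^\top z-\varepsilon\|c\|_\infty .\qquad∎$$

*Proof of Corollary 3.* Pass to the lattice form as in Section 3.1. The rounded costs were used only in Step 1, so it suffices to perform that step exactly for $c$.

Put $K=3\|c\|_\infty+1$. In the group $\mathcal H\times\mathbb Z_{T+1}$, take the generators $(h_j,1)$ with costs $K-c_j$ and the generator $(0,1)$ with cost $K$. Ask the oracle for a cheapest representation of $(h,T)$.

Every representation has either exactly $T$ terms or at least $2T+1$ terms. Those of the first kind cost at most $T(4\|c\|_\infty+1)$. Those of the second kind cost at least $(2T+1)(2\|c\|_\infty+1)$, which is larger.

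Representations of the first kind correspond to the admissible vectors $y$ of class $h$, and their cost is $TK-c^\top y$. So if the oracle returns $T$ terms, it gives an optimal $y$. Otherwise no admissible $y$ exists, and we skip $h$. ∎
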